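# Fréchet near neighbor search in near-linear space and query time via multi-resolution spellings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ trajectories with at most $m$ vertices each, hashing finds a near neighbor under the discrete Fréchet distance in $O(m\log n)$ time and near-linear space, but loses a factor $O(m)$ in distance. For every fixed dimension and fixed $\varepsilon>0$, we reduce this factor to $O(m^\varepsilon+\operatorname{polylog} n)$, using $nm\operatorname{polylog}(nm)$ space and $m\operatorname{polylog}(nm)$ query time. If both resources may grow by a factor $m^\varepsilon$, the approximation factor becomes polylogarithmic in $nm$. Queries have at most $m$ vertices and are answered deterministically. Preprocessing takes expected polynomial time.

**KEYWORDS:** trajectories, discrete Fréchet distance, nearest neighbor search, sketches

## 1 INTRODUCTION

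Retrieving the stored trajectory most similar to a new one is a basic step in the analysis of movement data. The input size is governed by the number $n$ of trajectories and their length $m$, and both can be large. Ideally an index is not much larger than the data, and a query takes little more time than reading its $m$ vertices. Under the discrete Fréchet distance, this budget does not cover even one run of the usual quadratic dynamic program.

**Hashing for trajectories.** Driemel and Silvestri [8] meet the budget by snapping curves to a random grid. Astefanoaei, Cesaretti, Katsikouli, Goswami and Sarkar [3, Theorem 4.11] use random disks. They state query times $O(m\log n)$ for near neighbors and $O(m\log^2 n)$ for nearest neighbors, with $O(n)$ words besides the trajectories. Both schemes have approximation factor $O(m)$, which comes from a union bound over the vertices. To our knowledge, no better factor has been published for near-linear space and query time $m\operatorname{polylog}(nm)$.

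**Our contributions.** Let $N=nm$, fix the dimension, and let queries have at most $m$ vertices. For any $2\le k\le m$, Theorem 6.1 gives an index for the discrete Fréchet distance with

$$\text{space } N(k\log N)^{O(1)},\qquad \text{query time } m(k\log N)^{O(1)},\qquad \text{approximation } (\log N)^{O(\log m/\log k)}.$$

It is built in expected polynomial time and answers near and nearest neighbor queries. For fixed $\varepsilon>0$, two choices of $k$ give:

- approximation $O(m^\varepsilon+\operatorname{polylog} n)$, with space $N\operatorname{polylog}N$ and query time $m\operatorname{polylog}N$;
- approximation $(\log N)^{O(1/\varepsilon)}$, with space $nm^{1+\varepsilon}\operatorname{polylog}N$ and query time $m^{1+\varepsilon}\operatorname{polylog}N$.

The first improves the factor $O(m)$ once $m$ exceeds a fixed power of $\log n$.

The query is processed in layers. In each layer it is described by a *sketch*, a sequence of subcurves of the data. The subcurves become $k$ times longer from one layer to the next. A search tree finds the longer subcurves. Its tests must be evaluated exactly, which is fast if the query is made of pieces known in advance. However, there are too many subcurves to prepare for, especially along nearly periodic trajectories. We therefore first rewrite the sketch as a *spelling*, a word in which only a few letters can occur at any given place of the data.

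Section 2 reviews earlier work, and Section 3 fixes notation and normalizes speeds. Section 4 turns sketches into spellings. Section 5 turns spellings into sketches of the next layer. Section 6 assembles the index.

## 2 RELATED WORKS

Better approximations are known at a much higher cost. Indyk [15] obtains $O(\log m+\log\log n)$ with space exponential in $\sqrt m$. The trade-off in [8] gives factor $O(m/K)$ with query time $O(4^Km^K\log n)$. The $(1+\varepsilon)$-approximate structures of Emiris and Psarros [9] and of Filtser, Filtser and Katz [11] need space exponential in $m$. The latter uses $n\cdot O(1/\varepsilon)^{md}$ space and $O(md)$ query time in $\mathbb R^d$. For the continuous distance, the structures of Cheng and Huang [6] need space exponential in the query length. The theorem of [3] also covers the Hausdorff distance, which we do not treat; see [10] for that case.

For a single pair of curves, Cheng, Huang and Zhang [7] gave a constant approximation in strongly subquadratic time. Huang, Wang and Zhang [13] reduced the time to $O(m^{1+\varepsilon})$. Scanning the dataset with these algorithms takes time linear in $n$.

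We borrow several ideas. Replacing pieces of a query by stored pieces goes back to Indyk [15, 16], and such surrogates are central in [7, 13]. Our tree either cuts with a small overlap or removes a dense ball, as in Indyk's structure for $\ell_\infty$ [14] and the framework of Andoni et al. [2]. The interval structure of boundary reachability is due to Alt and Godau [1], and precomputed exact reachability is used by Liu and Wang [18]. Our anchors play the role of synchronizing positions in strings [17]. Lemma 4.6 adapts the counting of subproducts used in group theory [5].

## 3 PROBLEM DESCRIPTION AND BACKGROUND

A trajectory, or curve, is a sequence of points of $\mathbb R^d$, with $d$ fixed. The $n$ data curves and the query $Q$ have at most $m\ge4$ vertices. We work on a real RAM and consider two types of queries:

1. **$(c,r)$-near neighbor:** for $r>0$ fixed in advance, return a data curve within $cr$ of $Q$, or fail. Failure is allowed only if no data curve is within $r$.
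2. **$c$-approximate nearest neighbor:** return a data curve whose distance to $Q$ is at most $c$ times the minimum.

We scale so that $r=1$ and use the $\ell_\infty$ norm. The Euclidean norm costs a further factor $\sqrt d$.

### 3.1 Preliminaries: distance measure and parameters

**Definition 3.1 (Discrete Fréchet distance).** A *traversal* of two curves is a sequence of pairs of positions, leading from their first vertices to their last. Each step advances by one on one or both curves. The two positions in a pair are *partners*. The *cost* is the largest distance between partners, and $F$ denotes the least cost of a traversal.

A *position* is an index on a particular curve, and $[x,y]$ is the subcurve between two positions. Concatenation is written as a product. A curve $S$ *splits* into $S_1,\dots,S_\ell$ if these are consecutive subcurves covering it, where neighbors may share an endpoint. We use two standard facts.

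- $F(S,W_1\cdots W_\ell)\le t$ if and only if $S$ splits into $S_1,\dots,S_\ell$ with all $F(S_i,W_i)\le t$.
- Traversals of $S,S'$ and of $S',S''$ compose to a traversal of $S,S''$ in which every pair has a common partner on $S'$. Composing piece by piece preserves prescribed pairs.

We also need the sparse covers of Awerbuch and Peleg.

**Theorem 3.2 ([4]).** *For a graph on $M\ge2$ vertices and a radius $D\ge1$, one can find in polynomial time a family of vertex sets, called clusters, with three properties. Every ball of radius $D$ lies in a cluster. Every cluster lies within distance $O(D\log M)$ of a center. Every vertex is in $O(\log M)$ clusters.*

Let $C$ be a large constant and let $\lambda=\max(\lceil\log_2N\rceil,\lambda_0)$. Let $\Lambda$ be the least power of two that is at least $\lambda^C$. The constant $\lambda_0$ is sufficiently large in terms of $C$; in particular $\Lambda\le2^\lambda$.

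A quantity is **small** if it is at most $\lambda^{O(1)}$ with an exponent independent of $C$. We choose $C$ so that every small quantity below is at most $\Lambda/100$. We round $k$ up to a power of two that is at least $\Lambda^3$, and write **poly** for a factor $(k\Lambda)^{O(1)}$. Thus $\log(N\cdot\mathrm{poly})=O(\lambda)$, with a constant independent of $C$.

| Symbol | Description |
|---|---|
| $h$ | top layer: least integer with $k^h\ge4(m+1)$ |
| $L=k^j$ | length of a piece in layer $j$ |
| $\beta=L/\Lambda$ | precision of positions in layer $j\ge1$ |
| $\rho=\rho_j=\Lambda^{2j}\rho_0$ | spatial precision in layer $j$; $\rho_0$ is set in Lemma 3.3 |
| $E_j$ | range of layer $j$: $E_h=0$ and $E_j=E_{j+1}+3\Lambda k^{j+1}$ |
| $E=4\Lambda k^h$ | bound on all ranges; $E=m\cdot\mathrm{poly}$ |

*Table 1: Notation.*

### 3.2 Resampling to nearly equal speeds

**Lemma 3.3.** *Let $\eta=1/(20\Lambda^3)$, $I=\lceil2\eta^{-1}\ln m\rceil$ and $\rho_0=4I+1$. In $O(mI)$ time, any curve $S$ with at most $m$ vertices can be mapped to a subsequence $\tilde S$ with $F(S,\tilde S)\le2I$, so that the following holds. If $F(Q,P)\le1$, then $\tilde Q$ and $\tilde P$ have a traversal of cost at most $\rho_0$ in which every pair $(z,x)$ and later pair $(z',x')$ satisfy*

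$$|(x'-x)-(z'-z)|\le\eta\min(x'-x,\,z'-z)+6.\tag{1}$$

*Proof.* Let $\pi_i(S)$ be the least number of subcurves of diameter at most $2i$ that partition $S$. The greedy partition computes it for all prefixes in linear time. If $F(S,S')\le1$, then $\pi_{i+1}(S')\le\pi_i(S)$: group the vertices of $S'$ by the part containing their first partner.

Take weights $\omega_0,\dots,\omega_I$ proportional to $(1+\eta)^i$ with sum 1, so that $\omega_0\le1/m$. Put $\mu=\sum_i\omega_i\pi_i$. Then $F(S,S')\le1$ implies $\mu(S')\le(1+\eta)\mu(S)+1$.

Let $\tau(z)=\mu([1,z])$. Joining and cutting partitions gives

$$\mu([z,z'])-1\le\tau(z')-\tau(z)\le\mu([z,z']).$$

Also $\tau(1)=1$, and each increment of $\tau$ lies in $[0,1]$. Let the $i$th vertex of $\tilde S$ be the first vertex with $\lfloor\tau\rfloor=i$. Two prefixes with equal $\lfloor\tau\rfloor$ agree in some count $\pi_i$. Their last vertices therefore lie in one greedy part and are within $2I$.

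Apply $\lfloor\tau\rfloor$ to both sides of an optimal traversal of $Q,P$, and drop repeated pairs. This gives a traversal of $\tilde Q,\tilde P$ of cost at most $\rho_0$. By the inequalities above, its pairs satisfy

$$x'-x\le(1+\eta)(z'-z+2)+2\le(1+\eta)(z'-z)+6.$$

The symmetric inequality also holds, which proves (1). ∎

From now on all curves are resampled. We extend each to all integer positions by repeating a symbol $\bot$, which is at infinite distance from $\mathbb R^d$. Let $\mathcal X$ be the set of positions in $[-3E,3E)$ on all data curves.

The **promise** is that some original data curve is within distance 1 of the original query. Under the promise, fix a traversal from Lemma 3.3 and extend it diagonally through the padding. We call its pairs **true pairs**. They satisfy (1) and $|x-z|\le m$.

## 4 SKETCHES AND SPELLINGS

### 4.1 Definitions

Fix a layer $j\ge1$. An *alignment* is a traversal of two subcurves. The *offset* of a pair $(x,x')$ is $x'-x$. The *drift* of an alignment is its largest offset minus its smallest.

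**Definition 4.1 (Close positions).** For small $t$, write $x\sim_t x'$ if some alignment contains $(x,x')$, has cost at most $t\rho$ and drift at most $t\beta$, and extends at least $(\Lambda-t)L$ positions to both sides of $x$ and of $x'$.

This relation can be decided in polynomial time, by trying each range of offsets and running a dynamic program.

**Observation 4.2.** *For small $t,t',a$:*

1. *If $x\sim_t x'\sim_{t'}x''$, then $x\sim_{t+t'}x''$.*
2. *If an alignment witnessing $x\sim_t x'$ contains $(y,y')$ and $|y-x|\le aL$, then $y\sim_{t+a+1}y'$.*
3. *Every true pair $(z,x)$ satisfies $z\sim_1x$.*

*Proof.* For part 1, cut both alignments to their common range on the middle curve and compose them. Costs and drifts add. If the first alignment is cut, it still extends at least $(\Lambda-t')L-t\beta$ from $x$, and the second is symmetric. Part 2 holds because $|y'-x'|\le(a+1)L$. Part 3 follows from (1), since $3\eta\Lambda L+6\le\beta$. ∎

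**Definition 4.3 (Sketch).** A *sketch* of $Q$ in layer $j\ge1$ is a list of data subcurves $[x_i,y_i]$ within $\mathcal X$, for $|i|\le E_j/L$, with the following property. There are positions $z_i$ of $Q$ with $|z_i-(i-\frac12)L|\le\beta$ such that, for each $i$, a single alignment witnesses both $z_i\sim_1x_i$ and $z_{i+1}\sim_1y_i$.

All pairs of that alignment between these two are also related by $\sim_1$. The query algorithm knows only the $x_i$ and $y_i$.

For $0\le j<h$, divide $\mathcal X$ into *blocks* $[iL,(i+1)L)$. The *context* of a block is the block extended by $\Lambda L$ positions on each side.

**Definition 4.4 (Codebook and spelling).** A *letter* is a named curve with at most $2L$ vertices. A *codebook* gives each block $B$ a list $\Sigma(B)$ of at most poly letters. Its *graph* joins each block to the letters on its list. We require:

> **(L)** If blocks $B,B'$ are within distance $\lambda^3$ in this graph, then $B$ is within Fréchet distance $\Lambda\rho$ of a subcurve of the context of $B'$.

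A *spelling* of $Q$ is a list of nonempty words $w_i$, for $|i|<E_j/L$, each with at most $\Lambda$ letters. Some subcurve of $Q$ must split into parts $Q_i\subseteq[(i-1)L,(i+2)L]$ with $F(Q_i,w_i)\le\Lambda\rho$.

Under the promise, the spelling is *faithful* if the following holds for every true pair $(z,x)$ for which $w_{\lfloor z/L\rfloor}$ is defined: all letters of that word are on the list of the block containing $x$.

**Theorem 4.5.** *For each $0\le j<h$, one can build in expected polynomial time a codebook and an index of total size $N\cdot\mathrm{poly}$ with the following property. Given $Q$ (if $j=0$) or a sketch (if $j\ge1$), the index returns a spelling or fails, in $m\cdot\mathrm{poly}$ time. Under the promise it returns a faithful spelling.*

The proof needs a lemma about repetitive curves.

### 4.2 Few letters suffice between two positions

**Lemma 4.6.** *Let $j\ge1$, let $t$ be small, and let $a,a'$ be positions on data curves. In expected polynomial time one can find a set $\Sigma(a,a')$ of $O(\lambda^3\Lambda)$ subcurves of $[a,a+L]$ with the following property. For every $v\in[a+L/4,a+L]$ with $v\sim_t a'$, the curve $[a,v]$ is within $O(\lambda^2(t+1))\rho$ of a product of $O(\lambda)$ of them.*

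*Proof.* Divide these positions $v$ into at most $\Lambda$ groups, each within $\beta$ consecutive positions. We find $O(\lambda^3)$ subcurves for one group. Let $v_0$ be its first element, and put

$$e=a+L/8,\quad A=[a,e],\quad Z=[e,v_0],\quad t'=2t+1,\quad \nu=\log_2L+1,\quad \xi=\nu t'\rho.$$

*Reduction to short insertions.* For $v$ in the group, fix an alignment witnessing $v_0\sim_{2t}v$. Its offsets have absolute value at most $t'\beta$. Let $(e,e')$ be one of its pairs.

If $e'\le e$, the offset moves in unit steps from a nonpositive value to $v-v_0\ge0$, so it is zero somewhere in between. Follow the identity from $(a,a)$ to that pair, and the alignment afterwards. This shows $F([a,v],AZ)\le t'\rho$.

If $e'>e$, then $F([a,v],AgZ)\le t'\rho$ for $g=[e,e']$. Let $\mathcal G$ be the set of these curves $g$, each with one such alignment. It remains to express the curves $AgZ$.

*Products of insertions.* We claim:

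$$\text{a nonempty product of at most $\nu$ members of $\mathcal G$ is within $\xi$ of a prefix of $Z$ and of a suffix of $A$.}\tag{2}$$

A single $g=[e,e']$ is a prefix of $Z$, and its alignment pairs it with some $[f,e]$. Suppose $q$ is near $[e,f]$. The alignment of $g$ pairs $[e,f]$ with some $[e',f']$, so $gq$ is near $[e,f']$. Suppose instead that $q$ is near $[f,e]$. Then $qg$ is near $[f,e']$, which the alignment pairs with some $[f',e]$. Each step adds at most $t'\rho$ to the error and moves the free endpoint by at most $t'\beta$. Since $\nu t'\beta\le L/8$, claim (2) follows.

*Completing a subproduct.* Fix a sequence $g_1,\dots,g_{\nu-1}$ in $\mathcal G$. A *subproduct* is the product of a subsequence, possibly empty. We find at most $\nu$ subcurves of $Z$ such that every subproduct, followed by some of them, is within $2\nu\xi$ of $Z$.

Let $s_\nu$ be empty. For $i=\nu-1,\dots,1$, claim (2) associates prefixes of $Z$ with $s_{i+1}$ and with $g_is_{i+1}$. The empty product gets the empty prefix. Let $s_i$ be the product with the longer prefix, and let $Z_i$ be the part by which the prefixes differ. The other product, followed by $Z_i$, is within $2\xi$ of $s_i$.

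By downward induction, every subproduct of $g_i,\dots,g_{\nu-1}$, followed by a suitable subproduct of $Z_{\nu-1},\dots,Z_i$, is within $2(\nu-i)\xi$ of $s_i$. Finally, append the part of $Z$ beyond the prefix of $s_1$.

By the mirror argument, there are at most $\nu$ subcurves of $A$ such that every subproduct, preceded by some of them, is within $2\nu\xi$ of $A$.

Say that the sequence *explains* $g\in\mathcal G$ if it has subproducts $p,q,w$ with $F(pgq,w)\le2\xi$. In that case choose completions $u,u'$ with $up$ near $A$ and $qu'$ near $Z$. Then $AgZ$ is within $2\nu\xi$ of $upgqu'$, and hence within $(2\nu+2)\xi$ of $uwu'$. This word uses at most $3\nu$ subcurves, from a pool of at most $3\nu$ that depends only on the sequence.

*Few sequences explain everything.* Take any sequence of $\nu$ members of $\mathcal G$. It has $2L-1$ nonempty sets of indices, which is more than the number of prefixes of $Z$. By (2), two different sets give products within $2\xi$ of each other. A member whose index is in exactly one of the two sets is explained by the other $\nu-1$ members.

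Draw the $\nu$ members independently and uniformly from the curves not yet explained. Some fixed index is then explained by the others with probability at least $1/\nu$. So a random sequence of length $\nu-1$ explains an expected fraction at least $1/\nu$ of these curves. It explains a fraction at least $1/(2\nu)$ with probability at least $1/(2\nu)$. We can check this in polynomial time, since $2^\nu=2L$.

As $|\mathcal G|\le L$, a total of $O(\nu^2)$ sequences explain all of $\mathcal G$. Their pools, together with $A$ and $Z$, suffice for the group. ∎

### 4.3 Sketches provide spellings

*Proof of Theorem 4.5.* **Layer 0.** The letters are a maximal set of data vertices, including $\bot$, with pairwise distances above $\rho$. A block is one vertex, and its list holds the $O(1)$ letters within $3\rho$. Property (L) follows from the triangle inequality. Using a range tree, let $w_i$ be any letter within $2\rho$ of the $i$th vertex of $Q$, and fail if there is none. Under the promise such a letter exists, and it is within $3\rho$ of every true partner.

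Now let $j\ge1$. We write $\sim$ for $\sim_t$ with small $t$, and $\approx$ for Fréchet distance at most a small multiple of $\rho$. These unsubscripted relations are chained only a constant number of times.

**Two graphs.** Let $G_1$ join $x,x'\in\mathcal X$ when $x\sim_2x'$. Let $G_2$ have these edges and also join positions at most $L$ apart on one curve. For small $D$:

$$\text{if $x,x'$ are within distance $D$ in $G_2$, then $x\sim_{O(D^2)}p$ for some $p$ within $DL$ positions of $x'$.}\tag{3}$$

To see this, follow a path from $x$, starting with $p=x$. On an edge of $G_1$, replace $p$ by a partner in the alignment of that edge. By Observation 4.2, this adds at most $D+3$ to the subscript. On any other edge, keep $p$. In both cases the gap between $p$ and the current vertex grows by at most $L$.

**Anchors.** Apply Theorem 3.2 to $G_1$ with radius 1. Each cluster $\Gamma$ lies within some $D_1=O(\lambda)$ of its center. Apply the theorem again to $G_2$ with radius $D_1+5$, and call the resulting clusters *regions*.

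Assign to each $\Gamma$ a region containing the ball of radius $D_1+5$ around the center of $\Gamma$. By (3), there is a position $p_\Gamma$ within $O(\lambda^2)L$ positions of the region's center, with $x\sim p_\Gamma$ for all $x\in\Gamma$. The *anchor* $a_\Gamma$ is the first multiple of $\beta$ at or after $p_\Gamma$.

**The codebook.** Let $x_B$ be the first position of a block $B$. The anchors *of $B$* are those of the clusters having a member within distance 5 of $x_B$ in $G_2$. The region assigned to such a cluster contains $x_B$, and only $O(\lambda)$ regions do so. Hence $B$ has $O(\lambda^3\Lambda)$ anchors.

Two blocks with a common anchor lie in regions whose centers are $O(\lambda^2)L$ positions apart on one curve. Their first positions are therefore within distance $O(\lambda^2)$ in $G_2$.

Let $\Sigma(B)$ be the union of the sets $\Sigma(a,a')$ over anchors $a,a'$ of $B$. Here Lemma 4.6 is used with the small value of $t$ that arises in the next step. Letters of different pairs $(a,a')$ get different names, so blocks that share a letter share an anchor. Blocks within distance $\lambda^3$ in the codebook graph are thus within $O(\lambda^5)$ in $G_2$, and (3) gives (L).

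**The index.** A *half* is a subcurve $[x,y]$ within $\mathcal X$ with $L/3\le y-x\le2L/3$ and an endpoint at a multiple of $\beta$. There are $O(\Lambda|\mathcal X|)$ halves. Take a half and clusters $\Gamma\ni x$ and $\Gamma'\ni y$. Write $p,a,p',a'$ for $p_\Gamma,a_\Gamma,p_{\Gamma'},a_{\Gamma'}$.

An alignment for $x\sim p$ contains pairs $(x,p),(\hat x,a),(y,y')$ in this order. Then $y'\sim y\sim p'$, and an alignment for $y'\sim p'$ continues to a pair $(v,a')$. Consequently

$$[x,\hat x]\approx[p,a],\qquad[\hat x,y]\,[p',a']\approx[a,v],\qquad v\sim a'.\tag{4}$$

The length $v-a$ differs from $y-x$ by a small multiple of $\beta$, so Lemma 4.6 applies. We store its word for $[a,v]$ under the key $(x,y,\Gamma,\Gamma')$. We also store the clusters of each position. The total size is $N\cdot\mathrm{poly}$.

**The query.** Cut each $[x_i,y_i]$ into two halves at the multiple of $\beta$ nearest its midpoint. The alignments of the sketch give corresponding cuts of $Q$. At each cut, the endpoints of the two adjacent halves are equal or related by $\sim_2$, so they share a cluster. Choose such a cluster at each cut (any cluster at the two extreme ends), and look up the word of each half.

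Suppose the half $[x,y]$ is aligned with the subcurve $[z,z']$ of $Q$. Let $\hat z$ be a partner of $\hat x$ there, and define $\hat z'$ likewise for the next half. By (4) for the next half, $[z',\hat z']\approx[p',a']$. By (4) for the present half,

$$[\hat z,\hat z']\approx[\hat x,y]\,[p',a']\approx[a,v].$$

Let $w_i$ be the product of the words of the second half of $[x_i,y_i]$ and the first half of $[x_{i+1},y_{i+1}]$. The corresponding parts $Q_i$ are consecutive, and their ends are within a small multiple of $\beta$ of $iL$ and $(i+1)L$. So the $w_i$ form a spelling.

Finally, let $(z,x)$ be a true pair with $\lfloor z/L\rfloor=i$ and $x\in B$. The three cuts of $Q$ used by $w_i$ are within $2L$ of $z$. Each cut is related by $\sim_1$ to a member of its chosen cluster. It is also related by $\sim_1$ to a true partner, which by (1) is within $4L$ of $x_B$. That member is thus within distance 5 of $x_B$ in $G_2$. All three anchors are anchors of $B$, and the spelling is faithful. ∎

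## 5 FROM A SPELLING TO THE NEXT SKETCH

**Theorem 5.1.** *For each $0\le j<h$, one can build from the codebook, in polynomial time, a structure of size $N\cdot\mathrm{poly}$ with the following property. Given a spelling in layer $j$, it returns a sketch in layer $j+1$ or fails, in $m\cdot\mathrm{poly}$ time. It does not fail on a faithful spelling.*

Throughout this section $L$ and $\rho$ refer to layer $j$. Put

$$R=2\Lambda^3,\qquad\kappa=k/\Lambda^2,\qquad b=\kappa L,\qquad K=2R\kappa+1.$$

Then $\kappa\ge\Lambda$, $Rb=2\Lambda kL$ and $\eta R=1/10$.

### 5.1 Windows and objects

We compare long stretches whose ends need not correspond, so we let distances fade towards the ends. Given a pseudometric $\delta$, attach *tags* $\theta\in[-R,R]$ to points and define

$$\delta^*\big((p,\theta),(p',\theta')\big)=\min\Big\{\max\big(\delta(p,p'),|\theta-\theta'|\big),\ R-\min(|\theta|,|\theta'|)\Big\}.\tag{5}$$

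This is a pseudometric. Each of the two terms satisfies the triangle inequality. The mixed case holds because the second term is 1-Lipschitz in each tag.

**Definition 5.2 (Object and window).** The *object* of a block $B_0\subseteq[-2E,2E)$ is the product of the $K$ consecutive blocks $B_i$, $|i|\le R\kappa$, where $B_i$ has tag $i/\kappa$. The *window* of a spelling at index $i_0$ is the product of the words $w_{i_0+i}$, $|i|\le R\kappa$, tagged in the same way. The *units* of an object are its tagged blocks. The units of a window are its tagged letters.

Let $F^*$ be the Fréchet distance obtained by applying (5) to $\|p-p'\|/(2\Lambda\rho)$. From here on, $\delta^*$ denotes the distance on units obtained by applying (5) to the codebook graph.

An object $O$ *fits* a window $W$ if three conditions hold:

- $F^*(W,O)\le1$;
- their sets of units have Hausdorff distance at most 1 under $\delta^*$;
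- every letter of $W$ is listed by a block at most $2R\kappa$ blocks from $B_0$.

**Lemma 5.3.** *Every window of a faithful spelling has an object that fits it.*

*Proof.* Let $(i_0L,x_0)$ be a true pair, and take the object of the block containing $x_0$. Temporarily extend the tags beyond $\pm R$. By (1), true pairs within $2Rb$ positions of $i_0L$ have offset within $b/5+6$ of $x_0-i_0L$. So if such a pair $(z,x)$ has $z\in[(i-1)L,(i+2)L]$, the tags of $w_i$ and of the block of $x$ differ by at most $1/2$.

Compose the traversals of $w_i$ and $Q_i$ with the true traversal. This aligns $W$ with a data subcurve, at cost at most $2\Lambda\rho$ and with tags differing by at most $1/2$. Where that subcurve overshoots or falls short of $O$, pair the surplus vertices of $W$ or $O$ with the end vertex of the other. All tags in these pairs are within $1/2$ of $\pm R$, so the pairs cost at most $1/2$. Hence $F^*(W,O)\le1$.

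By faithfulness, a true pair $(z,x)$ makes the letters of $w_{\lfloor z/L\rfloor}$ adjacent to the block of $x$. This gives the third condition. It also shows that every unit of $W$ or $O$ either is within 1 of a unit of the other, or has a tag within $1/2$ of $\pm R$. In the latter case it is within $1/2$ of an end unit of the other. ∎

### 5.2 Tests and their evaluation

Let $U$ be a tagged curve with at most $L\cdot\mathrm{poly}$ vertices. It may contain a separator $\#$ at infinite distance from all other points. A *pattern* with $\ell\le\mathrm{poly}$ factors is the set of products $[x_1,y_1]\cdots[x_\ell,y_\ell]$ of subcurves of $U$ whose $2\ell$ endpoints range over prescribed intervals.

Write $U^{(\ell)}$ for the pattern with unrestricted endpoints. Since repeating a vertex costs nothing, it also represents products of fewer factors. For a pattern $\mathcal L$, let $F^*(S,\mathcal L)$ be the distance from $S$ to its nearest member.

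A *test* is a function of a window or object $X$ of one of three forms:

- **(T1)** $\min_e\psi(e)$ over the units $e$ of $X$, where $\psi$ is 1-Lipschitz under $\delta^*$;
- **(T2)** $F^*(X,\mathcal L)$;
- **(T3)** $\min_S\max\{F^*(S,\mathcal L)-t,\ t'-F^*(S,U'^{(3)})\}$ over the subcurves $S$ of $X$.

If $O$ fits $W$, every test takes values within 1 of each other on them. For (T3), this holds because every subcurve of one is within 1 of a subcurve of the other.

**Lemma 5.4.** *Fix a test $f$ and a threshold $\alpha$. By storing $L\cdot\mathrm{poly}$ words for each tagged letter, one can decide $f(W)\le\alpha$ exactly in $L\cdot\mathrm{poly}$ time, for any window $W$ whose tagged letters are stored.*

*Proof.* For (T1), store $\psi$. For the other tests, we show how to compute, for every position $z$ of $W$, the largest $z'$ with $F^*([z,z'],\mathcal L)\le\alpha$. The value is $z-1$ if there is none. The same method works with strict inequality.

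These values decide (T2). They also decide (T3), because $F^*(S,U'^{(3)})$ cannot decrease when $S$ grows. Indeed, $f(W)\le\alpha$ exactly when some $z$ reaches farther under the condition $F^*(\cdot,\mathcal L)\le t+\alpha$ than under $F^*(\cdot,U'^{(3)})<t'-\alpha$.

For each factor $i$, take the grid $W\times U$. Keep the *free* cells $(z,x)$, those whose two vertices are within $\alpha$, and join them by the steps of a traversal. For each row $z$ add two nodes. The node $\mathrm{in}_i(z)$ points to the free cells of the row whose column is allowed as $x_i$. The node $\mathrm{out}_i(z)$ is pointed to by those whose column is allowed as $y_i$. Join $\mathrm{out}_i(z)$ to $\mathrm{in}_{i+1}(z)$ and $\mathrm{in}_{i+1}(z+1)$. Then $F^*([z,z'],\mathcal L)\le\alpha$ if and only if $\mathrm{in}_1(z)$ reaches $\mathrm{out}_\ell(z')$.

Cut each grid at the boundaries of the letters and of its two column intervals. This gives at most five rectangles per letter and factor. In each rectangle, either all columns or none are allowed as $x_i$, and likewise for $y_i$. Its *entries* are the free cells of its first row and column. Its *exits* are those of its last row and column. Reachability inside the rectangle is described by intervals:

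1. Order the entries and the exits by $x-z$, and discard exits that no entry reaches. Each entry then reaches an interval of exits. For suppose it reaches two exits. By planarity, a path from any entry to an exit between them shares a cell with one of those two paths.
2. An entry or an in-node reaches an interval of out-nodes, since a path visits all intermediate rows.
3. For the same reason, each exit is reached from an interval of in-nodes.

Using segment trees, we represent these three relations exactly by a directed graph of size $O((L+|U|)\lambda)$. We store these graphs with the tagged letter.

At query time, we assemble them and add the edges between neighboring rectangles and between factors. The result has size $L\cdot\mathrm{poly}$ and preserves reachability. We search backwards from the nodes $\mathrm{out}_\ell(z')$ in decreasing order of $z'$, never visiting a node twice. This finds all the required values in linear time. ∎

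Suppose $\mathcal L$ is a single curve $O$, given as one factor, and $F^*(W,O)\le\alpha$. A path in the assembled graph visits an entry in the first row of each letter after the first. We thus obtain the partners of the first vertices of these letters, all in one traversal of cost at most $\alpha$.

### 5.3 A separating test or a dense ball

Let $M=O(nE/L)$ be the number of objects, and put $s=2\lceil\log_{4/3}M\rceil+2=O(\lambda)$. For a set $\mathcal S$ of objects, **most** means at least three quarters. A test $f$ *separates* $\mathcal S$ if, for some $t$, at least a quarter of $\mathcal S$ has $f\le t$ and more than a quarter has $f>t+s$.

**Lemma 5.5.** *For every nonempty $\mathcal S$, one can find in polynomial time either a separating test, or an object within $F^*$-distance $\gamma=O(\lambda^3)$ of most of $\mathcal S$.*

*Proof.* We examine polynomially many tests, and stop if one separates. So assume that, for each test examined, $f\le t$ on a quarter of $\mathcal S$ implies $f\le t+s$ on most of it.

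*Halving.* We use tests $f_J$, where $J$ is a set of units or a pattern with at most six factors. They satisfy $f_{J'\cup J''}=\min(f_{J'},f_{J''})$. Suppose $f_J\le t$ on a quarter of $\mathcal S$. Then $f_J\le t+s$ on most of it. Bisect $J$; for a pattern, bisect one endpoint interval. One of the two parts has value at most $t+s$ on at least $3/8$ of $\mathcal S$, so we can repeat with that part.

After $O(\lambda)$ steps we reach a single member of $J$ whose test is at most $t+\Delta$ on most objects. Here $\Delta=O(\lambda^2)$ is a common bound for all uses. Put $t_0=2\Delta+1\le\lambda^3$.

*Step 1: covering the blocks.* Start with a set $D$ holding one tagged block. Suppose a quarter of the objects have a unit at distance at least $t_0$ from $D$. Use (T1) with

$$\psi(e)=\max\{\delta^*(e,J),\ t_0-\delta^*(e,D)\},$$

where $J$ is the set of all units of objects in $\mathcal S$. This test is at most 0 on those objects. Halving gives a unit $e_0$ such that most objects have a unit within $\Delta$ of $e_0$ and farther than $\Delta$ from $D$. Add $e_0$ to $D$ and repeat. Each time, most objects gain a unit within $\Delta$ of $D$, so there are at most $2K$ additions.

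At the end, most objects are *good*: all their units are within $t_0$ of $D$. Let $U$ consist of the contexts of the blocks in $D$, each with the tag of its block, separated by $\#$.

Every unit of a good object is within $F^*$-distance $t_0$ of a subcurve of $U$. If its distance to $D$ is attained by the first term of (5), this follows from (L). If it is attained by the second term, that term bounds the distance between all the vertices concerned. Taking the least $\ell\ge K$ of the form $3\cdot2^i$, and $t=t_0$, we get

$$F^*(O,U^{(\ell)})\le t\quad\text{for most objects }O.\tag{6}$$

*Step 2: halving the number of factors.* Suppose (6) holds with $\ell>3$ and $t\ge t_0$. Start with $U'=U$. Call a subcurve $S$ *bad* if

$$F^*(S,U^{(6)})\le t\quad\text{and}\quad F^*(S,U'^{(3)})\ge t+t_0.$$

Suppose a quarter of the objects have a bad subcurve. On them, (T3) with $\mathcal L=U^{(6)}$ and $t'=t+t_0$ is at most 0. Halving gives one curve $V\in U^{(6)}$ such that most objects have a subcurve $S$ with

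$$F^*(S,V)\le t+\Delta<F^*(S,U'^{(3)}).$$

Append $\#V$ to $U'$ and repeat.

To bound the number of additions, note that at least half the objects are good and have such an $S$. Write $S$ as part of a block, a run of whole blocks, and part of a block, any of which may be empty. Each outer part is within $t_0$ of a subcurve of $U'$. So the run is nonempty, and before the addition it was farther than $t+\Delta$ from every subcurve of $U'$. Afterwards it is within $t+\Delta$ of a subcurve of $V$. An object has at most $K^2$ runs, so there are at most $2K^2$ additions.

When we stop, at least half the objects satisfy the inequality in (6) and have no bad subcurve. Each of them splits into $\ell/6$ subcurves within $t$ of $U^{(6)}$, so it is within $t+t_0$ of $U'^{(\ell/2)}$. By our assumption on (T2), statement (6) now holds for $U'$, $\ell/2$ and $t+t_0+s$.

After $O(\log K)$ such rounds, $\ell=3$ and $t=O(\lambda^3)$. No added curve $V$ contains $\#$, since it is at finite distance from some $S$. Hence the longest stretch between separators grows by a factor at most 6 per round, and $|U|\le L\cdot\mathrm{poly}$ throughout.

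*Step 3: the center.* Apply halving to (T2) with $\mathcal L=U^{(3)}$. This gives one curve within $t+\Delta$ of most objects. Any one of these objects is within $2(t+\Delta)=O(\lambda^3)$ of the others. ∎

### 5.4 The search tree

*Proof of Theorem 5.1.* The root holds all objects. At a node holding a nonempty set $\mathcal S$, apply Lemma 5.5.

If $f$ separates $\mathcal S$ at $t$, choose $\alpha\in\{t+1,t+3,\dots,t+s-1\}$ so that at most $2|\mathcal S|/s$ objects have $f\in(\alpha-1,\alpha+1]$. The two children hold the objects with $f\le\alpha+1$ and those with $f>\alpha-1$. A window goes to the first child if $f(W)\le\alpha$, and to the second otherwise.

If the lemma gives an object $O$, the node checks whether $F^*(W,O)\le\gamma+1$, and if so returns $O$. Otherwise the window goes to the only child, which holds the objects farther than $\gamma$ from $O$. The search fails at an empty node.

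A node stores the data of Lemma 5.4 for each tagged letter that can occur in a window fitted by one of its objects. By the third condition of fitting, there are $|\mathcal S|\cdot\mathrm{poly}$ of these. The search also fails if a letter is missing.

An object that fits $W$ stays on the search path until some object is returned. So by Lemma 5.3, the search does not fail on a faithful spelling.

Each child holds at most $3|\mathcal S|/4$ objects, so the depth is at most $s/2$. The sets at any one depth have total size at most $(1+2/s)^{s/2}M<3M$. The tree therefore takes $ML\cdot\mathrm{poly}=N\cdot\mathrm{poly}$ space, and a search takes $L\cdot\mathrm{poly}$ time.

**Producing the sketch.** For every $|i|\le E_{j+1}/(kL)$, search with the window at $i_0=ik$. This window is defined because $E_j-E_{j+1}>Rb$. Fail if any search fails. The total time is $m\cdot\mathrm{poly}$.

Let $x_i$ and $y_i$ be the reported partners of the first vertices of $w_{ik-k/2}$ and $w_{ik+k/2}$. Let $z_i$ be the first position of $Q_{ik-k/2}$. It is within $2L\le kL/\Lambda$ of $(i-\frac12)kL$, as required.

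Restrict the traversal found by the search to the window vertices with tag $|\theta|\le R-\gamma-2$. For these the second term of (5) exceeds $\gamma+1$. Partners are therefore within $2(\gamma+1)\Lambda\rho$ in space, and their tags differ by at most $\gamma+1$. Compose this with the traversals between the words and the parts of $Q$, passing through $(z_i,x_i)$ and $(z_{i+1},y_i)$. Since $\gamma$ is small, the resulting alignment has

- cost at most $(2\gamma+3)\Lambda\rho\le\rho_{j+1}$;
- drift at most $2(\gamma+1)b+6L\le kL/\Lambda$;
- extent at least $(R-2\gamma-5)b\ge(\Lambda+1)kL$ on both sides of the center, on both curves.

It witnesses $z_i\sim_1x_i$ and $z_{i+1}\sim_1y_i$ in layer $j+1$. ∎

## 6 SUMMARY OF NEAR NEIGHBOR RESULTS

**Theorem 6.1.** *Fix $d$. Consider $n$ curves in $\mathbb R^d$ with at most $m\ge4$ vertices each, under the discrete Fréchet distance. Let $N=nm$ and $2\le k\le m$. For each of the problems*

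1. *$(c,r)$-near neighbor, with $r$ fixed in advance, and*
2. *$c$-approximate nearest neighbor,*

*one can build in expected polynomial time a structure of $N(k\log N)^{O(1)}$ words with*

$$c=(\log N)^{O(\log m/\log k)}.$$

*It answers every query with at most $m$ vertices correctly and deterministically, in $m(k\log N)^{O(1)}$ time.*

*Proof.* (1) Resample the query. Then apply Theorems 4.5 and 5.1 in turn for $j=0,\dots,h-1$. Under the promise no step fails.

Whenever no step fails, with or without the promise, we obtain a sketch in layer $h$. It has one subcurve $[x_0,y_0]$, which is within $\rho_h$ of the subcurve $[z_0,z_1]$ of $Q$. Here $z_0<1$ and $z_1>m$. Since $\bot$ can be paired only with $\bot$, the subcurve $[x_0,y_0]$ contains a whole data curve, and that curve is within $\rho_h$ of the query. We return it.

Undoing the resampling gives $c\le\rho_h+4I=\lambda^{O(h)}$, where $h=O(\log m/\log k)$. Summing the resources over the $h$ layers gives the stated bounds.

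(2) We use the reduction of Har-Peled, Indyk and Motwani [12] in the following form. First merge curves at distance zero. For a set $S$ of at least two curves, let $r$ be least such that joining curves within distance $r$ creates a component with more than $|S|/2$ members. Build the structure of part 1 on $S$ for the radii $2^ir/(4c)$, $i\ge0$, up to the first that exceeds $n^2r$. A query tries all these radii.

- If the smallest radius returns a curve $P$, the nearest curve is within $r/2$ of $P$. Recurse on the component of $P$ under edges shorter than $r$.
- If all radii fail, recurse on one representative of each component under edges of length at most $r$. This increases the nearest distance by a factor at most $1+1/n$.
- Otherwise, the first successful radius gives a $2c$-approximation for $S$.

Subproblems have at most $\lceil|S|/2\rceil$ curves, so the depth is $O(\log n)$ and the overall factor is $O(c)$. The quantities $|S'|-1$ of the subproblems $S'$ sum to at most $|S|-1$. Hence the subproblems with at least two curves at any one depth hold at most $2n$ curves in total. Space and query time grow by a factor $O(\log n\log(nc))=\log^{O(1)}N$. ∎

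The two bounds in the introduction follow. For the first, take $k=\min\{m,\lceil(\log N)^{A/\varepsilon}\rceil\}$ with a large constant $A$. For the second, take $k=\lceil m^{\varepsilon/A}\rceil$.

## 7 CONCLUSION

For long curves in fixed dimension, near-linear space and query time do not force an approximation factor linear in $m$ under the discrete Fréchet distance. The result is asymptotic: the logarithmic factors have large exponents, and we report no experiments. We leave open near-linear preprocessing, the continuous Fréchet distance, and a polylogarithmic approximation with only polylogarithmic overhead in space and query time.
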